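\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\calG}{\mathcal G}
\newcommand{\calV}{\mathcal V}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calK}{\mathcal K}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\CovSel}{CovSel}

\title{\bf Graphical Gaussian Processes without Partial Separability or Invertibility}
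\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
A graphical Gaussian process keeps the marginal and edge covariances of a multivariate process and obeys the conditional independences of a given graph. Dey, Banerjee, Lindquist and Datta identified it for stationary, partially separable processes by applying Dempster's covariance selection to each vector of basis coefficients. We construct it, on every graph, whenever the cross-correlation operators lie in a finite von Neumann algebra or are compact relative to a trace. The correlation operator may be singular and its entropy may be $-\infty$. The resulting process is globally Markov and acquires no new linear dependence. This covers singular basis expansions, all continuous stationary covariances, compact cross-correlations, and nonstationary lattice fields in a random environment, for which we also prove that stitching converges. The result is sharp in the following sense: such a process exists for all correlations in a given algebra if and only if the algebra is finite or the graph is decomposable. In particular, we exhibit a strictly positive definite process with $1$-dependent basis coefficients whose only graphical process on the four-cycle makes two components deterministic functions of the other two.
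\end{abstract}

\noindent{\it Keywords:} Covariance selection; Conditional independence; Functional data analysis; Gaussian processes; Graphical models; Von Neumann algebras.

\section{Introduction}\label{sec:intro}

Covariance selection \citep{dempster1972} is the basic existence theorem for Gaussian graphical models. Given a positive definite matrix $A$ and a graph $\calG$, exactly one positive definite matrix $\CovSel(A,\calG)$ agrees with $A$ on the diagonal and the edges and has an inverse that vanishes elsewhere. It is the completion with the largest determinant \citep{grone1984}.

In functional and spatial data each node is a random function, and the corresponding object is the graphical Gaussian process (GGP) of \citet{dey2022ggp}. They constructed it for stationary covariances with square-integrable spectral densities, one frequency at a time. \citet[Theorem 1]{dey2022graph} treated stationary processes that are partially separable in the sense of \citet{zapata2022}. These are expansions $\sum_l\theta_l\phi_l(s)$ in a common orthonormal basis, with independent vectors $\theta_l\sim N_q(0,\Sigma_l)$ and positive definite $\Sigma_l$. They proved that a second such expansion, with coefficient covariances $\Sigma_l^*$, is a GGP for the first if and only if $\Sigma_l^*=\CovSel(\Sigma_l,\calG)$ for all $l$. Both results depend on splitting the problem into finite-dimensional ones.

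Without such a splitting, the results we know concern decomposable graphs, where clique laws can be glued together \citep{dawid1993,zhu2016}. For this setting see \citet{bakonyi2011} on operator matrices, \citet{dreyer2021} on singular matrices, and \citet{waghmare2023completion} on kernels, where a local form of determinant maximization is proved. The closest variational method for general graphs is the functional graphical lasso of \citet{waghmare2023lasso}. It estimates an unknown graph using the Carleman--Fredholm determinant, and assumes that the correlation operator is invertible and differs from the identity by a Hilbert--Schmidt operator. Even a partially separable process can violate both assumptions.

Our contributions are as follows. Theorem~\ref{thm:exist} constructs a GGP on every graph under a single condition, expressed through a trace. It needs no stationarity, common basis, rank condition or spectral gap, and the process need not split into finite-dimensional pieces. Theorem~\ref{thm:optimal} characterizes the optimal GGP by a criterion that remains meaningful when every determinant is zero. It contains both directions of Theorem~1 of \citet{dey2022graph}. Theorem~\ref{thm:stitch} treats fields in a random environment and shows that covariance selection on growing finite sets converges to the GGP. Theorems~\ref{thm:collapse} and~\ref{thm:dichotomy} determine the pairs of an algebra and a graph for which covariance selection can always be done without creating linear dependence.

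The optimality criterion is borrowed from the num\'eraire portfolio of mathematical finance \citep{karatzas2007} and the num\'eraire e-variable \citep{larsson2024}. There, a convex set of nonnegative random variables has a log-optimal element even if expected logarithms are infinite. We prove a version for noncommuting operators and show that it forces the global Markov property. All proofs are in the Appendix.

\section{Graphical processes and correlation operators}\label{sec:review}

\subsection{Graphical Gaussian processes}

Let $\calG=(\calV,E)$ be a graph on $\calV=\{1,\dots,q\}$. Let $w=(w_1,\dots,w_q)$ be a real centered Gaussian process (GP) on a set $\calD$, with cross-covariance function $C=(C_{ij})$.

\begin{definition}[\citealp{dey2022graph}]\label{def:ggp}
A centered GP $\tilde w$ is a $GGP(C,\calG)$ if
\begin{enumerate}[(i)]
\item $\Cov(\tilde w_i(s),\tilde w_j(t))=C_{ij}(s,t)$ for all $s,t\in\calD$ whenever $i=j$ or $(i,j)\in E$;
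\item for all other pairs, $\tilde w_i$ and $\tilde w_j$ are independent given the remaining components.
\end{enumerate}
\end{definition}

Condition (ii) can hold for a degenerate reason. If $w_1,w_2,w_3$ are independent and identically distributed and $E$ is empty, then $(w_1,w_1,w_1)$ is a $GGP(C,\calG)$. Dempster excludes such solutions by requiring positive definiteness. The following requirement does the same and also makes sense for singular $C$.

Let $H_i$ be the mean-square closed span of $\{w_i(s):s\in\calD\}$, assumed separable. Under (i), each $x_i\in H_i$ has a counterpart $\tilde x_i$, the same linear functional of $\tilde w_i$.

\begin{definition}\label{def:proper}
A $GGP(C,\calG)$ is \emph{proper} if it has two further properties.
\begin{enumerate}[(i)]
\item It is globally Markov: $\tilde w_A\perp\tilde w_B\mid\tilde w_S$ for every partition $(A,S,B)$ of $\calV$ with no edge between $A$ and $B$.
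\item It has no new linear dependence: if $x_i\in H_i$ and $\sum_i\tilde x_i=0$ almost surely, then $\sum_ix_i=0$ almost surely.
\end{enumerate}
\end{definition}

\subsection{Correlation operators and traces}

Let $H=H_1\oplus\dots\oplus H_q$ be the external direct sum. Write $P_i$ for its coordinate projections, $P_S=\sum_{i\in S}P_i$ and $H_S=P_SH$. The \emph{correlation operator} $R$ \citep{baker1973} is defined by $\ip{x}{Rx}=\Var(x_1+\dots+x_q)$. Its diagonal blocks are identities, and $0\le R\le qI$.

Let $\Pi$ be the map that keeps the diagonal and edge blocks of an operator and sets the other blocks to zero. A \emph{completion} of $R$ is an operator $\Sigma\ge0$ with $\Pi\Sigma=\Pi R$. It too satisfies $\Sigma\le qI$. The formula $\ip{x}{\Sigma x}=\Var(\sum_i\tilde x_i)$ is a bijection between completions and laws satisfying Definition~\ref{def:ggp}(i).

Let $Q_S$ be the range projection of $\Sigma^{1/2}P_S$. The covariance conditional on $\tilde w_S$ is $\Sigma_{|S}=\Sigma^{1/2}(I-Q_S)\Sigma^{1/2}$, that is,
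\begin{equation}\label{eq:short}
\ip{x}{\Sigma_{|S}\,x}=\inf_{y\in H_S}\ip{x+y}{\Sigma(x+y)}.
\end{equation}
A completion therefore gives a proper GGP exactly when $\ker\Sigma\subseteq\ker R$ and $P_A\Sigma_{|S}P_B=0$ for all the partitions in Definition~\ref{def:proper}.

An \emph{algebra} will mean a von Neumann algebra on a separable real Hilbert space: a weakly closed algebra of bounded operators that contains $I$ and is closed under adjoints. A \emph{trace} $\tau$ will be faithful, normal and semifinite. We write $\|X\|_2=\tau(X^*X)^{1/2}$, and $L^1,L^2$ for the associated spaces of measurable operators. An algebra is \emph{finite} if it has a trace with $\tau(I)<\infty$. This holds if and only if it contains no nonunitary isometry. We refer to \citet{takesaki1979} and \citet{fack1986} for these standard facts, and to \citet{ayupov1997} and \citet{li2003} for their transfer to real scalars by complexification. Spectral projections are written $\one\{\cdot\}$.

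We say that $(\calM,\tau)$ \emph{carries} $C$ if $\calM$ is an algebra on $H$, with trace $\tau$, that contains $R,P_1,\dots,P_q$. In the examples below, $\tau$ is a weighted sum over basis functions, an integral over frequencies, an average per site, or the ordinary trace.

\section{Covariance selection beyond partial separability}\label{sec:theory}

\subsection{Existence and optimality}

\begin{theorem}\label{thm:exist}
Suppose that $(\calM,\tau)$ carries $C$ and that
\begin{equation}\label{eq:cond}
\tau\big(\one\{|R-I|>1/(16q)\}\big)<\infty .
\end{equation}
Then for every graph $\calG$ there is a proper $GGP(C,\calG)$ whose correlation operator lies in $\calM$. In particular, this holds with no condition on $R$ if $\calM$ is finite.
\end{theorem}

Condition \eqref{eq:cond} allows $R$ to have a kernel and to have spectrum arbitrarily close to zero. Even when $\tau(I)<\infty$, the log-determinant $\tau(\log\Sigma)$ of \citet{fuglede1952} may then be $-\infty$ for every completion. We work with its derivative instead. Let $Z,Z'\in\calM$ be positive, with $Z-I$ and $Z'-I$ in $L^2$. For $0<\eps\le1/2$ put $Z^{[\eps]}=(1-\eps)Z+\eps I$ and
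\begin{equation}\label{eq:Delta}
\Delta_\eps(Z,Z')=\tau\big(\{(Z^{[\eps]})^{-1}-I\}(Z'-Z)\big),\qquad
\Delta(Z,Z')=\lim_{\eps\downarrow0}\Delta_\eps(Z,Z').
\end{equation}
The limit exists in $(-\infty,\infty]$; see Appendix~\ref{app:numeraire}. For positive definite matrices, $\Delta(Z,Z')$ is the derivative of $\log\det Z-\tr Z$ in the direction $Z'-Z$. If $\tau(I)<\infty$, $Z$ is injective and $\tau(Z)=\tau(Z')$, monotone convergence gives
\begin{equation}\label{eq:ratio}
\Delta(Z,Z')=\tau(Z^{-1/2}Z'Z^{-1/2})-\tau(I).
\end{equation}

\begin{theorem}\label{thm:optimal}
Suppose that $(\calM,\tau)$ carries $C$ and that $\|R-I\|_2<\infty$, which is automatic if $\tau(I)<\infty$. Fix any graph $\calG$, and let $\calK$ be the set of completions $\Sigma\in\calM$ with $\|\Sigma-I\|_2<\infty$.
\begin{enumerate}[(a)]
\item Exactly one $\widehat R\in\calK$ satisfies $\Delta(\widehat R,\Sigma)\le0$ for all $\Sigma\in\calK$. It defines a proper $GGP(C,\calG)$, and $\ker\widehat R\subseteq\ker\Sigma$ for all $\Sigma\in\calK$.
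\item For each $\eps$, exactly one $\widehat R_\eps\in\calK$ satisfies $\Delta_\eps(\widehat R_\eps,\Sigma)\le0$ for all $\Sigma\in\calK$. Moreover $\|\widehat R_\eps-\widehat R\|_2\to0$ as $\eps\downarrow0$.
\item Let $\Sigma\in\calK$ be injective, with $\tau((\Sigma^{-1}-3I)_+)<\infty$. Then $\Sigma$ defines a $GGP(C,\calG)$ if and only if $\Sigma=\widehat R$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:classes}
A proper $GGP(C,\calG)$ exists for every graph in each of the following cases.
\begin{enumerate}[(a)]
\item Each $H_j$ is spanned by the coefficients of an expansion $w_j=\sum_l\theta_{jl}\phi_{jl}$, and the family of all $\theta_{jl}$ splits into independent finite groups. The bases may depend on $j$, the group sizes may be unbounded, and the group covariances may be singular.
\item $C$ is continuous and stationary on $\calD=\mathbb R^d$ or $\mathbb Z^d$, with an arbitrary spectral measure.
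\item The cross-correlation operators $P_iRP_j$, $i\ne j$, are compact.
\end{enumerate}
For a partially separable process, stationary or not, Theorem~\ref{thm:optimal}(c) yields the equivalence in Theorem~1 of \citet{dey2022graph}.
\end{corollary}

\subsection{Stitching in a random environment}

Consider the spatially varying coregionalization model $w(s)=A(s)u(s)$ of \citet{gelfand2004} on $\mathbb Z^d$. Let $u$ be a stationary GP with bounded spectral density, and let the loadings $A(\cdot)$ be one realization of a bounded, strictly stationary random field. Given the loadings, $w$ is Gaussian. In general it is neither stationary nor partially separable, and its cross-correlations are not compact. It does have a trace, namely the average per site.

More generally, let $\mathbb Z^d$ act on a standard probability space $\Omega$ by measure-preserving maps $T_g$. A measurable family $X^\omega$ of operators on $\ell^2(\mathbb Z^d)^q$, with $q\times q$ entries $X^\omega(s,t)$, is called \emph{homogeneous} if its norm is essentially bounded and $X^{T_g\omega}(s,t)=X^\omega(s+g,t+g)$. The stitching method of \citet{dey2022ggp} begins with blockwise covariance selection on a finite set of sites. The next result identifies the limit of that step.

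\begin{theorem}\label{thm:stitch}
Let $C^\omega$ be a homogeneous family of cross-covariance functions, and let $\calG$ be any graph.
\begin{enumerate}[(a)]
\item There is a homogeneous family $\widehat C^\omega$ that is, for almost every $\omega$, the covariance of a proper $GGP(C^\omega,\calG)$.
\item If the operator $C^\omega$ is almost surely injective, the family in (a) can be chosen so that, with $\calL_n=\{-n,\dots,n\}^d$ and the Frobenius norm $\|\cdot\|_F$,
\[
\frac1{|\calL_n|}\,\mathbb E\,\big\|\CovSel\big(C^\omega(\calL_n,\calL_n),\calG\big)-\widehat C^\omega(\calL_n,\calL_n)\big\|_F^2\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

No mixing condition is needed, and the smallest eigenvalue of $C^\omega(\calL_n,\calL_n)$ may tend to zero at any rate.

\section{The limits of covariance selection}\label{sec:limits}

Partial separability makes the coefficient vectors independent. Dependence between consecutive vectors is already enough to rule out a proper GGP.

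Let $\phi_l(s)=\sqrt2\sin(\pi ls)$ on $[0,1]$, and set
\begin{equation}\label{eq:example}
w(s)=\sum_{l\ge1}2^{-l}\,\big(\xi_{2l-1},\,\xi_{2l},\,\xi'_{2l-1},\,\xi'_{2l}\big)\,\phi_l(s).
\end{equation}
Put $\alpha_n=(\xi_n-\xi_n')/\sqrt2$ and $\beta_n=(\xi_n+\xi_n')/\sqrt2$. For a sequence $(x_n)$, let the blocks $\alpha_1$, $(\beta_1,\alpha_2)$, $(\beta_2,\alpha_3),\dots$ be independent and centered Gaussian, with
\begin{equation}\label{eq:blocks}
\Var(\alpha_n)=1-x_n,\qquad\Var(\beta_n)=1+x_n,\qquad\Cov(\beta_n,\alpha_{n+1})=1 .
\end{equation}
The coefficient vectors in \eqref{eq:example} are then $1$-dependent.

\begin{theorem}\label{thm:collapse}
Let $C$ be the covariance of \eqref{eq:example} with $x_n=1/(2n)$, and let $\calG$ be the cycle $1-2-3-4-1$. The correlation operator of $C$ is injective. There is exactly one $GGP(C,\calG)$, namely \eqref{eq:example} with $x_n=1/n$. Under its law, $\xi_1=\xi_1'$ almost surely, and each of $(w_1,w_3)$ and $(w_2,w_4)$ is a function of the other.
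\end{theorem}

This example turns out to be the only obstruction at the level of algebras. Say that $C$ has \emph{correlations in} an algebra $\calN$ if each $H_i$ can be identified isometrically with the range of a projection $p_i\in\calN$ so that every block $R_{ij}$ lies in $p_i\calN p_j$.

\begin{theorem}\label{thm:dichotomy}
For an algebra $\calN$ and a graph $\calG$, the following are equivalent.
\begin{enumerate}[(a)]
\item Every cross-covariance function $C$ with correlations in $\calN$ has a proper $GGP(C,\calG)$.
\item $\calN$ is finite or $\calG$ is decomposable.
\end{enumerate}
\end{theorem}

Partially separable processes have correlations in the commutative algebra of diagonal operators, and stationary processes in the commutative algebra of Fourier multipliers. By Theorem~\ref{thm:dichotomy}, the property of these algebras that matters for existence is their finiteness.

\section{Discussion}

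Covariance selection on a general graph requires neither a reduction to matrices nor a nonzero determinant. A trace is enough to compare two completions, and the best completion in this comparison is globally Markov and as nonsingular as possible.

Several questions remain. Theorem~\ref{thm:dichotomy} concerns proper processes, and we do not know whether a possibly degenerate GGP exists for every $C$ and $\calG$. Its proof uses a singular $C$ for graphs other than the four-cycle. Uniqueness in Theorem~\ref{thm:optimal} is asserted within $\calK$ and under the conditions stated there, and the example after Definition~\ref{def:ggp} shows that some condition is needed. We have not optimized the constant in \eqref{eq:cond}. Finally, our results concern population covariances. Lemma~\ref{lem:compare} involves no condition number and may be useful for a corresponding sampling theory.

\appendix

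\section{Log-optimal elements of convex sets of operators}\label{app:numeraire}

In this section $Z$ and $Z'$ denote elements of $\calM\cap(I+L^2)$ between $0$ and $LI$, for a fixed $L\ge1$.

Write $a^{-1}-1=u(a)+v(a)$, where $u(a)=(a^{-1}-3)_+$ and $v(a)=\min(a^{-1}-1,2)$. Let $u_k=\min(u,k)$, with $u_k(0)=k$ and $v(0)=2$. Then
\begin{equation}\label{eq:split}
\Delta_\eps(Z,Z')=\tau\big(u(Z^{[\eps]})Z'\big)-\tau\big(u(Z^{[\eps]})Z\big)+\tau\big(v(Z^{[\eps]})(Z'-Z)\big).
\end{equation}
The operator $u(Z^{[\eps]})$ increases as $\eps\downarrow0$. It is supported in $\one\{Z<1/3\}$, which has finite trace, and
\begin{equation}\label{eq:middle}
0\le u(Z^{[\eps]})Z\le(I-3Z^{[\eps]})_+\le I .
\end{equation}
Also $|v(a)|\le3|a-1|$. By monotone and dominated convergence, the limit in \eqref{eq:Delta} exists. It equals $+\infty$ if $\ker Z\not\subseteq\ker Z'$. If $Z$ is injective, it is
\begin{equation}\label{eq:limit}
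\Delta(Z,Z')=\sup_k\tau\big(u_k(Z)Z'\big)-\tau\big((I-3Z)_+\big)+\tau\big(v(Z)(Z'-Z)\big).
\end{equation}

We measure the effect of regularization by
\begin{equation}\label{eq:F}
F_\eps(Z)=I-Z(Z^{[\eps]})^{-1}=\eps(I-Z)(Z^{[\eps]})^{-1}=\frac{\eps}{1-\eps}\{(Z^{[\eps]})^{-1}-I\}.
\end{equation}
We have $F_\eps(Z)\le I$ and $|F_\eps(Z)|\le|I-Z|$. Hence $\|F_\eps(Z)\|_2\to0$ for each fixed injective $Z$.

\begin{lemma}\label{lem:compare}
For $0<\eps,\delta\le1/2$,
\[
\|Z^{[\eps]}-Z'^{[\delta]}\|_2^2\le10L^2\{\Delta_\eps(Z,Z')+\Delta_\delta(Z',Z)\}+20L^2\{\|F_\eps(Z)\|_2+\|F_\delta(Z')\|_2\}^2 .
\]
\end{lemma}

\begin{proof}
Put $X=Z^{[\eps]}$, $Y=Z'^{[\delta]}$, $F=F_\eps(Z)$ and $F'=F_\delta(Z')$. Let $\sigma=\Delta_\eps(Z,Z')+\Delta_\delta(Z',Z)$ and $\eta=\|F\|_2+\|F'\|_2$. Define $T=X^{1/2}Y^{-1}X^{1/2}$ and $T'=Y^{1/2}X^{-1}Y^{1/2}$. The polar decomposition of $X^{-1/2}Y^{1/2}$ shows that $T'$ and $T^{-1}$ are unitarily equivalent in $\calM$.

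We have $\sigma=\tau((X^{-1}-Y^{-1})(Z'-Z))$ and $Z'-Z=Y-X+XF-YF'$. Since $F$ commutes with $X$ and $F'$ with $Y$, this gives
\begin{equation}\label{eq:identity}
\tau(T+T^{-1}-2I)=\sigma+\tau((T-I)F)+\tau((T'-I)F').
\end{equation}
Write $t-1=(t-3)_++m(t)$ with $m(t)=\min(t-1,2)$. As $F\le I$,
\[
\tau((T-I)F)\le\tau((T-3I)_+)+\|m(T)\|_2\|F\|_2,
\]
and the same holds for $T'$ and $F'$. Let
\[
\chi(t)=t+t^{-1}-2-(t-3)_+-(t^{-1}-3)_+,\qquad \rho=\tau(\chi(T))<\infty .
\]
On $[1/3,3]$ we have $\chi(t)=(t-1)^2/t$, and elsewhere $\chi(t)\ge1$. Thus $m(t)^2\le4\chi(t)=4\chi(1/t)$. Now \eqref{eq:identity} yields $\rho\le\sigma+2\eta\sqrt\rho$, and so $\rho\le2\sigma+4\eta^2$.

Finally,
\[
Y-X=X^{1/2}m(T^{-1})X^{1/2}+X^{1/2}(T^{-1}-3I)_+X^{1/2}.
\]
The support projection $e$ of the last term has $\tau(e)=\tau(\one\{T^{-1}>3\})\le\rho$. Since $\|Y-X\|\le L$,
\[
\|Y-X\|_2^2=\|(Y-X)e\|_2^2+\|(Y-X)(I-e)\|_2^2\le L^2\rho+4L^2\rho .\qedhere
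\]
\end{proof}

The next proof regularizes and then passes to the limit in the first-order condition, as in the commutative argument of \citet{larsson2024}. Lemma~\ref{lem:compare} takes the place of their Koml\'os-type lemma.

\begin{proposition}\label{prop:numeraire}
Let $\calZ\subset\calM$ be a nonempty convex set of operators between $0$ and $LI$, such that $\calZ-I$ is a closed subset of $L^2$. Exactly one $\widehat Z\in\calZ$ satisfies $\Delta(\widehat Z,\cdot)\le0$ on $\calZ$, and $\ker\widehat Z\subseteq\ker Z$ for all $Z\in\calZ$. For each $\eps$, exactly one $Z_\eps\in\calZ$ satisfies $\Delta_\eps(Z_\eps,\cdot)\le0$ on $\calZ$, and $\|Z_\eps-\widehat Z\|_2\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: removing the common kernel.} Let $\nu(Z)=\tau(\one\{Z=0\})\le\|Z-I\|_2^2$. Choose $Z_n\in\calZ$ with $\nu(Z_n)\to\inf_{\calZ}\nu$. Let $Z_*=\sum_n\lambda_nZ_n\in\calZ$, where the $\lambda_n>0$ sum to one and $\sum_n\lambda_n\|Z_n-I\|_2<\infty$. Its kernel is $\bigcap_n\ker Z_n$, so $Z_*$ minimizes $\nu$. For any $Z\in\calZ$, the kernel of $(Z+Z_*)/2$ is $\ker Z\cap\ker Z_*$. Minimality and faithfulness give $\ker Z_*\subseteq\ker Z$.

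All elements of $\calZ$ thus lie in $p\calM p$, where $p$ is the support of $Z_*$. Passing to this algebra does not change $\Delta_\eps$. We may therefore assume that $Z_*$ is injective.

\emph{Step 2: the regularized problem.} The map $\Phi(Z)=I-(Z^{[\eps]})^{-1}$ is Lipschitz for $\|\cdot\|_2$ on $\calZ$. It is also strongly monotone, because for $X=Z^{[\eps]}$ and $Y=Z'^{[\eps]}$,
\[
\tau\big((Y^{-1}-X^{-1})(X-Y)\big)=\|X^{-1/2}(X-Y)Y^{-1/2}\|_2^2\ge L^{-2}\|X-Y\|_2^2 .
\]
As in \citet{lions1967}, for small $t>0$ the map sending $Z$ to the point of $\calZ$ nearest to $Z-t\Phi(Z)$ is then a strict contraction. Its fixed points are exactly the $Z$ with $\tau(\Phi(Z)(Z'-Z))\ge0$ for all $Z'\in\calZ$. This gives the existence and uniqueness of $Z_\eps$.

\emph{Step 3: $\|F_\eps(Z_\eps)\|_2\to0$.} Write $Z=Z_\eps$, $F=F_\eps(Z)$ and $c=\|Z_*-I\|_2$. By \eqref{eq:F} and Step~2, $\tau(F(Z_*-Z))\le0$. Fix $0<\theta<1/4$ and let $n(\theta)=\tau(\one\{Z_*<2\theta\})$. This is finite and tends to zero with $\theta$.

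Split $F=F_1+F_2$, where $F_1=F\,\one\{Z<\theta\}$. Then $0\le F_1\le I$ and $\tau(F_1)<\infty$, so
\[
\tau(F_1(Z_*-Z))\ge2\theta\{\tau(F_1)-n(\theta)\}-\theta\tau(F_1).
\]
On the support of $F_2$ we have $Z^{[\eps]}\ge\theta$. Since $I-Z=\eps^{-1}Z^{[\eps]}F$,
\[
\tau(F_2(Z_*-Z))\ge\frac\theta\eps\|F_2\|_2^2-c\|F_2\|_2\ge\frac\theta{2\eps}\|F_2\|_2^2-\frac{\eps c^2}{2\theta}.
\]
Adding these bounds and using $\eps\le1/2$, we get
\[
\|F\|_2^2\le\tau(F_1)+\|F_2\|_2^2\le2n(\theta)+\frac{\eps c^2}{2\theta^2}.
\]
Let $\eps\downarrow0$ and then $\theta\downarrow0$.

\emph{Step 4: the limit.} By Lemma~\ref{lem:compare} and Steps 2 and 3, the operators $X_\eps=(Z_\eps)^{[\eps]}$ are Cauchy for $\|\cdot\|_2$ as $\eps\downarrow0$. Since $X_\eps-I=(1-\eps)(Z_\eps-I)$, both $X_\eps$ and $Z_\eps$ converge to some $\widehat Z\in\calZ$.

If $h(a)=(a-1)g(a)$ with $g$ continuous on $[0,L]$, then $h(X_\eps)\to h(\widehat Z)$ in $L^2$. This is clear for polynomial $g$, and follows in general by uniform approximation of $g$. By the Cauchy--Schwarz inequality, the convergence holds in $L^1$ when $h(a)=(a-1)^2g(a)$. The first statement applies to $v$, and the second to $u_k$ and $(1-3a)_+$. From \eqref{eq:split}, \eqref{eq:middle} and $u\ge u_k$ we obtain, for all $k$ and all $Z'\in\calZ$,
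\[
\tau(u_k(\widehat Z)Z')-\tau((I-3\widehat Z)_+)+\tau(v(\widehat Z)(Z'-\widehat Z))\le\liminf_{\eps\downarrow0}\Delta_\eps(Z_\eps,Z')\le0 .
\]
Taking $Z'=Z_*$ and letting $k\to\infty$ shows that $\tau(\one\{\widehat Z=0\}Z_*)=0$. Hence $\widehat Z$ is injective, and \eqref{eq:limit} gives $\Delta(\widehat Z,Z')\le0$.

\emph{Step 5: uniqueness.} Suppose that $Z\in\calZ$ also satisfies $\Delta(Z,\cdot)\le0$. Then $\Delta(Z,Z_*)<\infty$, so $Z$ is injective. Letting $\eps,\delta\downarrow0$ in Lemma~\ref{lem:compare} gives $Z=\widehat Z$.
\end{proof}

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}

We first construct an invertible graphical reference operator that lies at finite $L^2$ distance from some completion.

\begin{lemma}\label{lem:reference}
Under \eqref{eq:cond}, there are a positive invertible $\Sigma_0\in\calM$ and a completion $R'\in\calM$ such that
\[
\Pi(\Sigma_0^{-1})=\Sigma_0^{-1},\qquad R'-\Sigma_0\in L^2,\qquad R'\ge R/2 .
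\]
\end{lemma}

\begin{proof}
Let $e=\one\{|R-I|>1/(16q)\}$ and $R_0=R-(R-I)e$, so that $\|R_0-I\|\le1/(16q)$. Each block row of $\Pi X$ has norm at most $\|X\|$, so $\|\Pi X\|\le\sqrt q\,\|X\|$.

On the self-adjoint $Y\in\calM$ with $\|Y\|\le r=1/(8\sqrt q)$, consider the map
\[
Y\longmapsto\Pi(R_0-I)-\Pi\sum_{k\ge2}Y^k .
\]
Its value at $0$ has norm at most $r/2$, and its Lipschitz constant is at most $\sqrt q\{(1-r)^{-2}-1\}\le3/8$. It therefore has a fixed point $Y=\Pi Y$. Then $\Sigma_0=(I-Y)^{-1}$ satisfies $\Pi\Sigma_0=\Pi R_0$. The difference $D=\Sigma_0-R_0$ has $\Pi D=0$ and $\|D\|\le1/7+1/16<1/4$.

Let $f$ be the sum over $i$ of the range projections of $P_ie$. This projection commutes with every $P_i$, dominates $e$, and has $\tau(f)\le q\tau(e)<\infty$. Put
\[
R'=R+(I-f)D(I-f).
\]
Then $\Pi R'=\Pi R$. Since $R\ge\frac{15}{16}(I-e)\ge\frac{15}{16}(I-f)$, we have $R'\ge R/2$. Finally,
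\[
R'-\Sigma_0=(R-I)e-fD-(I-f)Df\in L^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Take any $\Sigma_0$ and $R'$ with the properties in Lemma~\ref{lem:reference}. Let $\calK_0$ be the set of completions $\Sigma\in\calM$ with $\Sigma-\Sigma_0\in L^2$. It is convex and norm bounded, and it contains $R'$. A norm-bounded sequence that converges in $L^2$ converges in the weak operator topology, so $\calK_0-\Sigma_0$ is closed in $L^2$.

Apply Proposition~\ref{prop:numeraire} to $\calZ=\Sigma_0^{-1/2}\calK_0\Sigma_0^{-1/2}$, and write $\widehat Z=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$. Then $\ker\Sigma\subseteq\ker R'\subseteq\ker R$. It remains to prove the global Markov property. We show that reducing a nonzero conditional correlation would give a direction with $\Delta>0$.

Let $(A,S,B)$ be a partition with no edge between $A$ and $B$, and put $\Lambda=\Sigma_{|S}$. By \eqref{eq:short}, $0\le\Lambda\le\Sigma$ and $\Lambda P_S=0$. Take the polar decompositions $\Lambda^{1/2}P_A=U_AV_A$ and $\Lambda^{1/2}P_B=U_BV_B$. With $V=V_A+V_B$ and $\Gamma=U_A^*U_B$,
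\[
\Lambda=V(I+\Gamma+\Gamma^*)V .
\]
Here $\Gamma\in\calM$ is a contraction from $\overline{V_BH}\subseteq H_B$ to $\overline{V_AH}\subseteq H_A$, extended by zero. We must show that $\Gamma=0$.

Suppose otherwise, and let $\Gamma=U|\Gamma|$ be its polar decomposition. By semifiniteness there are $\gamma>0$ and a projection $e\le\one\{|\Gamma|\ge\gamma\}$ in $\calM$ with $0<\tau(e)<\infty$. Since $0\le|\Gamma|-\gamma e\le I$, the operator $\Gamma'=U(|\Gamma|-\gamma e)$ is again a contraction from $H_B$ to $H_A$. Hence
\[
\Sigma'=(\Sigma-\Lambda)+V(I+\Gamma'+\Gamma'^*)V
\]
is positive. With $X_\pm=2^{-1/2}V(I\pm U)e$,
\[
\Sigma'-\Sigma=-\gamma V(Ue+eU^*)V=\gamma(X_-X_-^*-X_+X_+^*).
\]
This difference lies in $L^1\cap L^2$ and has nonzero blocks only between $A$ and $B$. Therefore $\Sigma'\in\calK_0$ and $\tau(\Sigma_0^{-1}(\Sigma'-\Sigma))=0$. Let $Z'=\Sigma_0^{-1/2}\Sigma'\Sigma_0^{-1/2}$, $t=\eps/(1-\eps)$ and $K_t=(\Sigma+t\Sigma_0)^{-1}$. Then
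\begin{equation}\label{eq:gain}
(1-\eps)\Delta_\eps(\widehat Z,Z')=\gamma\{\tau(X_-^*K_tX_-)-\tau(X_+^*K_tX_+)\}.
\end{equation}

Let $\eta\in eH$ and $\xi_\pm=2^{-1/2}(I\pm U)\eta$. These vectors lie in $\overline{VH}$ and have norm $\|\eta\|$. The vectors $X_\pm\eta=V\xi_\pm$ are orthogonal to $H_S$. By \eqref{eq:short}, as $t\downarrow0$ the quantity $\ip{\eta}{X_\pm^*K_tX_\pm\eta}$ increases to
\begin{align*}
\sup_{x\in H}\{2\ip{V\xi_\pm}{x}-\ip{x}{\Sigma x}\}
&=\sup_{x\in H}\{2\ip{V\xi_\pm}{x}-\ip{x}{\Lambda x}\}\\
&=\sup_{\zeta\in\overline{VH}}\{2\ip{\xi_\pm}{\zeta}-\ip{\zeta}{(I+\Gamma+\Gamma^*)\zeta}\}.
\end{align*}
On the support of $|\Gamma|$ we have $(\Gamma+\Gamma^*)(I\pm U)=\pm(I\pm U)|\Gamma|$. So $\xi_\pm$ lies in the spectral subspace of $\pm(\Gamma+\Gamma^*)$ for $[\gamma,1]$. For $\xi_+$, the last supremum is thus at most $\|\eta\|^2/(1+\gamma)$. For $\xi_-$, it is at least $\|\eta\|^2$, as we see by taking $\zeta=\xi_-$.

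The restriction of $\tau$ to $e\calM e$ is a finite normal functional, hence a countable sum of functionals $\ip{\eta}{\cdot\,\eta}$ with $\eta\in eH$. Monotone convergence in \eqref{eq:gain} now gives
\[
\Delta(\widehat Z,Z')\ge\gamma\,\tau(e)\Big(1-\frac1{1+\gamma}\Big)>0,
\]
which contradicts the choice of $\widehat Z$.
\end{proof}

\section{Proof of Theorem \ref{thm:optimal}}

\begin{proof}
When $R-I\in L^2$, we may take $\Sigma_0=I$ and $R'=R$ in Appendix~\ref{app:exist}. Then $\calZ=\calK$, and (a) and (b) follow from that proof and Proposition~\ref{prop:numeraire}. This also gives the ``if'' part of (c).

Conversely, let $\Sigma$ be as in (c) and suppose that it defines a GGP. The operator $K=\Sigma^{-1}$ is $\tau$-measurable, since $\one\{\Sigma<1/3\}$ has finite trace. Let $i\ne j$ be nonadjacent, and put $S=\calV\setminus\{i,j\}$. For $y\in H_i\oplus H_j$, \eqref{eq:short} gives
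\[
\|K^{1/2}y\|^2=\sup_x\{2\ip yx-\ip x{\Sigma x}\}=\sup_x\{2\ip yx-\ip x{\Sigma_{|S}\,x}\},
\]
with the value $+\infty$ off the domain of $K^{1/2}$. Since $P_i\Sigma_{|S}P_j=0$, the right side is unchanged when $y_j$ changes sign. The closed operators $K^{1/2}(P_i+P_j)$ and $K^{1/2}(P_i-P_j)$ therefore have the same modulus. In the algebra of $\tau$-measurable operators this reads
\[
(P_i+P_j)K(P_i+P_j)=(P_i-P_j)K(P_i-P_j),
\]
so $P_iKP_j=0$.

By hypothesis, $K-I=u(\Sigma)+v(\Sigma)\in L^1+L^2$. For $\Sigma'\in\calK$, \eqref{eq:limit} becomes $\Delta(\Sigma,\Sigma')=\tau((K-I)(\Sigma'-\Sigma))$. This is zero, because $\Pi(K-I)=K-I$ and $\Pi(\Sigma'-\Sigma)=0$. By (a), $\Sigma=\widehat R$.
\end{proof}

\section{Proof of Corollary \ref{cor:classes}}

\begin{proof}
(a) The groups decompose $H$ into finite-dimensional subspaces that reduce $R$ and every $P_i$. Let $\calM$ consist of the bounded block-diagonal operators $X=\bigoplus_lX_l$. Set $\tau(X)=\sum_l\lambda_l\tr X_l$, with $\lambda_l>0$ so small that $\tau(I)<\infty$. Theorem~\ref{thm:exist} applies.

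(b) Let $\mu$ be the trace of the matrix spectral measure, and let $f=(f_{jk})$ be the density of that matrix measure with respect to the finite measure $\mu$. The map $w_j(s)\mapsto e^{\mathrm i s\cdot\lambda}f_{jj}(\lambda)^{1/2}$ identifies $H_j$ with the functions $h\in L^2(\{f_{jj}>0\},\mu)$ such that $h(-\lambda)=\overline{h(\lambda)}$. Then $R$ is multiplication by the coherence matrix. Take for $\calM$ the bounded matrix multipliers on $H$, with the finite trace $\int\tr X(\lambda)\,\mu(d\lambda)$.

(c) Take all bounded operators on $H$ with the ordinary trace. Since $R-I$ is compact, \eqref{eq:cond} holds.

For the last assertion, let $\Sigma_l$ and $\Sigma_l^*$ be positive definite. By orthonormality of the basis, Definition~\ref{def:ggp}(i) says that they agree on the diagonal and the edges. Assume this, and use the algebra in (a). Choose the $\lambda_l$ so small that the correlation operators built from $(\Sigma_l^*)$ and from $(\CovSel(\Sigma_l,\calG))$ both have inverses in $L^1$. The second inverse is fixed by $\Pi$, so the second operator satisfies $\Delta(\cdot,\Sigma')=0$ for all $\Sigma'\in\calK$ and equals $\widehat R$. By Theorem~\ref{thm:optimal}(c), the first defines a GGP exactly when $\Sigma_l^*=\CovSel(\Sigma_l,\calG)$ for all $l$.
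\end{proof}

\section{Proof of Theorem \ref{thm:stitch}}

\begin{proof}
(a) The homogeneous families form an algebra $\calN$ on $L^2(\Omega;\ell^2(\mathbb Z^d)^q)$. It has the finite trace $\tau(X)=\mathbb E\tr X(0,0)$, familiar from the theory of random operators \citep{pastur1992}. Indeed,
\[
\tau(X^*X)=\sum_s\mathbb E\|X(s,0)\|_F^2=\sum_s\mathbb E\|X(0,-s)\|_F^2=\tau(XX^*).
\]
Let $W=\operatorname{diag}(C_{11}^{1/2},\dots,C_{qq}^{1/2})$, with support projection $p$. The maps $w_i(s)\mapsto(C^\omega_{ii})^{1/2}\delta_s$ identify the space $H$ of $C^\omega$ with the range of $p^\omega$, and $C=WRW$. The family $R$ is the strong limit of $(W+tI)^{-1}C(W+tI)^{-1}$ as $t\downarrow0$, so it lies in $p\calN p$.

The proof of Theorem~\ref{thm:optimal} uses only the operators $R,P_1,\dots,P_q$, and so it provides $\widehat R\in p\calN p$. Square roots and range projections of decomposable operators are computed fiber by fiber. Hence $\widehat R^\omega$ defines a proper $GGP(C^\omega,\calG)$ for almost every $\omega$. Put $\widehat C=W\widehat RW$.

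(b) In a finite algebra an injective operator has dense range. Applying this to $R^{1/2}W$, we see that $W$, $R$, $\widehat R$ and $\widehat C$ are all injective. Let $C'\in\calN$ be positive with $\Pi C'=\Pi C$. Then $C'\le qW^2$, so $C'=W\Sigma W$ for a completion $\Sigma\in\calN$ of $R$. For $Z=X^*X$ and $Z'=X'^*X'$, the first term of \eqref{eq:ratio} is $\|X'X^{-1}\|_2^2$. This is unchanged when $X$ and $X'$ are multiplied on the right by $W$. Hence
\begin{equation}\label{eq:optC}
\Delta(\widehat C,C')=\Delta(\widehat R,\Sigma)\le0 .
\end{equation}

Write $X_n=X(\calL_n,\calL_n)$, and give the bounded random matrices of this size the trace $\tau_n=|\calL_n|^{-1}\mathbb E\tr$. For $X,Y\in\calN$, dominated convergence gives
\[
\|(XY)_n-X_nY_n\|_2^2\le\frac{\|X\|^2}{|\calL_n|}\sum_{t\in\calL_n,\ s\notin\calL_n}\mathbb E\|Y(s-t,0)\|_F^2\longrightarrow0 .
\]
Taking $X=\widehat C^{[\eps]}$ and $Y=X^{-1}$, we find that for fixed $\eps$
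\begin{equation}\label{eq:szego}
\big\|(\widehat C_n^{[\eps]})^{-1}-\big((\widehat C^{[\eps]})^{-1}\big)_n\big\|_2\longrightarrow0 .
\end{equation}

The matrix $C_n$ is almost surely positive definite. Let $\widetilde C_n=\CovSel(C_n,\calG)$. Both $\widetilde C_n$ and $\widehat C_n$ have norm at most $L=\max(1,q\|C\|)$. They have the same image under $\Pi$, and $\Pi$ fixes $\widetilde C_n^{-1}$. So $\Delta(\widetilde C_n,\widehat C_n)=0$ by \eqref{eq:ratio}. Letting $\delta\downarrow0$ in Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:box}
\|\widehat C_n^{[\eps]}-\widetilde C_n\|_2^2\le10L^2\Delta_\eps(\widehat C_n,\widetilde C_n)+20L^2\|F_\eps(\widehat C_n)\|_2^2 .
\end{equation}

Extend $\widetilde C_n$ by zero and average its translates:
\[
\overline C_n^{\,\omega}(s,t)=|\calL_n|^{-1}\sum_{g\in\mathbb Z^d}\widetilde C_n^{\,T_g\omega}(s-g,t-g).
\]
This family is homogeneous. It satisfies $0\le\overline C_n\le LI$, since each site lies in $|\calL_n|$ translates of the box. Invariance of the measure gives $\tau(Y\overline C_n)=\tau_n(Y_n\widetilde C_n)$ for $Y\in\calN$. Each entry of $\Pi\overline C_n$ is the corresponding entry of $\Pi C$ multiplied by a factor that tends to one.

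Every subsequence thus has a further subsequence along which $\overline C_n$ converges weak-$*$ to a positive $C'\in\calN$ with $\Pi C'=\Pi C$. Along it, \eqref{eq:F}, \eqref{eq:szego} and \eqref{eq:box} give, for each $\eps$,
\[
\limsup_n\|\widehat C_n^{[\eps]}-\widetilde C_n\|_2^2\le10L^2\Delta_\eps(\widehat C,C')+20L^2\|F_\eps(\widehat C)\|_2^2 .
\]
By \eqref{eq:optC} and the injectivity of $\widehat C$, the limit of the right side as $\eps\downarrow0$ is at most zero. Since $\|\widehat C_n^{[\eps]}-\widehat C_n\|\le\eps L$, we conclude that $\|\widehat C_n-\widetilde C_n\|_2\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:collapse}}\label{app:collapse}

\begin{proof}
Under \eqref{eq:blocks}, the variables $\xi_n$ or $\xi'_n$ belonging to any one component are orthonormal. The sequence $(x_n)$ affects only $\Cov(\xi_n,\xi_n')=x_n$, which belongs to a missing edge.

For $x_n=1/(2n)$ we have $x_1<1$ and
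\[
(1+x_n)(1-x_{n+1})=\frac{(2n+1)^2}{4n(n+1)}>1 .
\]
All blocks are then positive definite, so $R$ is injective. For $x_n=1/n$ we have $x_1=1$, and the product equals one. Then $\alpha_1=0$, and $\alpha_{n+1}$ is a nonzero multiple of $\beta_n$. The variables with odd index and those with even index determine each other, so this process is a $GGP(C,\calG)$ with the stated properties.

Now let $\Sigma$ be the correlation operator of any $GGP(C,\calG)$. We squeeze its unknown part between diagonal operators.

\emph{Step 1: operator equations.} Regard the $\alpha_n$ and $\beta_n$ as an orthonormal basis of $H$. Write $\Sigma=D+B$, where $D$ preserves the subspaces $H_1\oplus H_3$ and $H_2\oplus H_4$, and $B$ exchanges them. The edges prescribe $B$:
\[
B\alpha_1=0,\qquad B\beta_n=\alpha_{n+1},\qquad B\alpha_{n+1}=\beta_n .
\]
The involution $J=P_1+P_2-P_3-P_4$ exchanges $\alpha_n$ and $\beta_n$, and the marginal constraints read $D+JDJ=2I$. Define $M$ by
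\[
\ip y{My}=\sup_z\{2\ip{By}z-\ip z{Dz}\}.
\]
By \eqref{eq:short}, $D-M=\Sigma_{|\{2,4\}}+\Sigma_{|\{1,3\}}$. This operator is positive, and the two conditional independences say that it commutes with $J$. Hence
\begin{equation}\label{eq:DM}
D\ge M,\qquad D=I+\tfrac12(M-JMJ).
\end{equation}

\emph{Step 2: diagonal bounds.} Let $[a_n;b_n]$ be the diagonal operator with entry $a_n$ at $\alpha_n$ and $b_n$ at $\beta_n$. Call a pair of sequences $(\ell,h)$ a \emph{bracket} if $D\ge[1-h_n;1+\ell_n]$. Since $D=2I-JDJ$, this is equivalent to $D\le[1-\ell_n;1+h_n]$. For a bracket, the definition of $M$ gives
\begin{equation}\label{eq:Mbounds}
\Big[\frac1{1+h_{n-1}};\frac1{1-\ell_{n+1}}\Big]\le M\le\Big[\frac1{1+\ell_{n-1}};\frac1{1-h_{n+1}}\Big].
\end{equation}
Each inequality is used only when its denominators are bounded away from zero. Here and below, a fraction with index $n-1=0$ is read as zero.

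The constant sequences $\ell=-1$, $h=1$ form a bracket. By $D\ge M$, the lower bound in \eqref{eq:Mbounds} and induction on $k$, so do $\ell_n=-1/k$, $h_n=1/\min(n,k)$. Letting $k\to\infty$, we find that $\ell_n=0$, $h_n=1/n$ is a bracket.

From now on fix $h_n=1/n$. Let $(\ell,h)$ be a bracket with $0\le\ell\le h$. Substituting both bounds of \eqref{eq:Mbounds} into the equality in \eqref{eq:DM} shows that $(\Psi(\ell),h)$ is a bracket, where
\[
\Psi(\ell)_n=\frac12\Big(\frac1{1-\ell_{n+1}}-\frac1{1+\ell_{n-1}}\Big).
\]
The map $\Psi$ preserves order, $\Psi(0)\ge0$ and $\Psi(h)=h$. Its iterates starting from $0$ therefore increase to a fixed point $y$ with $0\le y\le h$, and $(y,h)$ is a bracket. It suffices to prove that $y=h$, since then $D=[1-1/n;1+1/n]$.

\emph{Step 3: the scalar recursion.} The equation $\Psi(y)=y$ says that the two expressions
\begin{equation}\label{eq:slack}
s_n=1+y_n-\frac1{1-y_{n+1}}=1-y_n-\frac1{1+y_{n-1}}
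\end{equation}
agree. Put $c_n=(1+y_n)(1-y_{n+1})-1$. Then
\begin{equation}\label{eq:cn}
c_n=s_n(1-y_{n+1})=s_{n+1}(1+y_n).
\end{equation}
If $s_1=1-y_1$ is zero, all $c_n$ vanish. Then $y_{n+1}=y_n/(1+y_n)$, and $y_n=1/n$ as required.

Otherwise all $s_n$ and $c_n$ are positive. For $n\ge2$, \eqref{eq:slack} and \eqref{eq:cn} give
\[
\frac{y_{n-1}y_n}{c_{n-1}}-\frac{y_ny_{n+1}}{c_n}
=\frac{y_n}{s_n}\Big(\frac{y_{n-1}}{1+y_{n-1}}-\frac{y_{n+1}}{1-y_{n+1}}\Big)
=\frac{y_n}{s_n}\{(y_n+s_n)-(y_n-s_n)\}=2y_n .
\]
The left side telescopes, so $\sum_ny_n<\infty$. By \eqref{eq:cn}, $s_n$ then has a positive limit. But $y_n-y_{n+1}\ge c_n\ge s_{n+1}$, which is impossible for a nonnegative sequence. Hence $y=h$.
\end{proof}

\section{Proof of Theorem \ref{thm:dichotomy}}

\begin{proof}
\emph{Finite algebras.} If $\calN$ has a finite trace $\tau$, the operator matrices with entries $X_{ij}\in p_i\calN p_j$ form an algebra with the finite trace $\sum_i\tau(X_{ii})$. It carries $C$, and Theorem~\ref{thm:exist} applies.

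\emph{Decomposable graphs.} We use the classical gluing construction \citep{dawid1993}. We show by induction on $q$ that every $C$ has a globally Markov completion $\Sigma$ with $R\le2^q\Sigma$, which implies $\ker\Sigma\subseteq\ker R$. The case $q=1$ is trivial.

Choose a vertex $v$ whose set $N$ of neighbors is complete \citep{lauritzen1996}, and let $\tilde w$ be the process already constructed on $\calG-v$. Then $\tilde w_N$ has the law of $w_N$. Write $w_v=m+r$, where $m=\mathbb E(w_v\mid w_N)$. Define $\tilde w_v=\tilde m+\tilde r$, where $\tilde m$ is the same linear function of $\tilde w_N$ and $\tilde r$ is an independent copy of $r$. This retains all marginal and edge covariances.

For $x\in H$, split $x_v=m_x+r_x$ accordingly, and let $z=m_x+\sum_{i\ne v}x_i$. The variable $m_x$ is a limit of sums of elements of the $H_i$, $i\in N$, and their counterparts converge to $\tilde m_x$. The induction hypothesis therefore gives $\Var z\le2^{q-1}\Var\tilde z$. Hence
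\[
\Var(z+r_x)\le2\Var z+2\Var r_x\le2^q\Var(\tilde z+\tilde r_x).
\]

For the Markov property, take a partition $(A,S,B)$ with no edge between $A$ and $B$. The complete set $N\cup\{v\}$ misses $A$ or $B$; say it misses $B$. By induction and the independence of $\tilde r$, the pair $(\tilde w_{A\setminus v},\tilde r)$ is independent of $\tilde w_B$ given $\tilde w_{S\setminus v}$. The same is then true of $(\tilde w_{A\setminus v},\tilde w_v)$. This gives $\tilde w_A\perp\tilde w_B\mid\tilde w_S$, whether $v\in A$ or $v\in S$.

\emph{Necessity.} Suppose that $\calN$ is not finite and $\calG$ is not decomposable. Let $V\in\calN$ be a nonunitary isometry, and let $e=I-VV^*\ne0$. The operators $V^keV^{*l}$, $k,l\ge0$, are matrix units. So $\calN$ contains $X\otimes I$ for every bounded operator $X$ on $\ell^2$, acting on a subspace $\ell^2\otimes\operatorname{ran}e$.

Let $R$ be the correlation operator of Theorem~\ref{thm:collapse}. Take a process $(w_1,\dots,w_4)$ with correlation operator $R\otimes I$, for instance by placing independent copies of \eqref{eq:example} on disjoint intervals. It has correlations in $\calN$. The argument of Appendix~\ref{app:collapse} applies unchanged, with each diagonal operator tensored with $I$. Thus $\xi_1=\xi_1'$ in each copy under any GGP of this process on the four-cycle, although $\Var(\xi_1-\xi_1')=1$ originally.

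Label a chordless cycle of $\calG$ as $1,\dots,m$, with $m\ge4$. Set $w_j=w_4$ for $4<j\le m$ and $w_j=0$ off the cycle, and let $C$ be the resulting covariance. It has correlations in $\calN$. In a proper $GGP(C,\calG)$, the edge covariances force $\tilde w_4=\dots=\tilde w_m$, and the components off the cycle vanish. Apply the global Markov property with $(A,B)=(\{1\},\{3\})$ and with $(A,B)=(\{2\},\{4,\dots,m\})$. It shows that $(\tilde w_1,\dots,\tilde w_4)$ is a GGP of $(w_1,\dots,w_4)$ on the four-cycle. This process has a new linear dependence, which is a contradiction.
\end{proof}

\end{document}
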